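# Verifying delayed strong detectability of discrete-event systems in subcubic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-event system is $K$-delayed strongly detectable if, after a bounded initial period, each of its states can be identified once $K$ further outputs have been observed. Zhang and Giua verified this property for $n$-state automata over a fixed event set in time $O((K+1)n^4)$. A product construction of Chistikov and Rino lowers the cost to $O(n^3)$. We go below the cubic bound. For a fixed output alphabet, an always-correct randomized algorithm computes the least admissible delay, and hence verifies the property for all $K$ at once, in expected time $O(n^{2.96})$. If $K$ is fixed as well, a deterministic algorithm runs in essentially matrix multiplication time, in particular in time $O(n^{2.38})$, and triangle detection reduces to this case. The results hold for both finite and infinite output sequences. Deadlocks and unobservable cycles are allowed.

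## 1 Introduction

*Detectability* asks whether the outputs of a partially observed system reveal its state. For discrete-event systems modeled by *finite-state automata* (FSAs), strong detectability was introduced by Shu, Lin and Ying [14]. It requires every sufficiently long output sequence to determine the current state. Its verification takes polynomial time [12] and is NL-complete [9].

Often a state can be identified only in retrospect. Consider an FSA whose initial state $x$ has a loop labeled $a$ and two transitions labeled $b$, leading to $u_0$ and $v_0$. From there, paths $u_0\to\dots\to u_j$ and $v_0\to\dots\to v_j$ carry only the label $a$. State $u_j$ returns to $x$ with label $b$, and $v_j$ returns with label $c$. An observer needs exactly $j+1$ further outputs to tell $u_0$ from $v_0$.

Shu and Lin [13] formalized such delays as $(k_1,k_2)$-detectability. Zhang and Giua [17] (see also [16]) studied $K$-delayed strong detectability of arbitrary FSAs. Their main theorem verifies it in time
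$$O\Big((K+3)\big(2n^3|T_\epsilon|+n^4\textstyle\sum_{a\in\Sigma}|\ell^{-1}(a)|^2\big)\Big),$$
where $T_\epsilon$ is the set of unobservable events and $\ell$ is the labeling function. Their algorithm searches a product of the FSA with itself.

Two recent results bear on this bound. Chistikov and Rino [4] gave a product with $O(nm)$ edges for automata with $m$ transitions. Using it for detectability is routine and gives cubic time on dense automata. Jin [7] decided in subcubic time whether a nondeterministic automaton accepts a given word of length $n$. His graph is layered, and the layers are known in advance. For delayed detectability, the graph may have cycles, no ordering is given, and exact lengths of longest walks are needed.

The contributions of this paper are as follows.

1. We compute the least admissible delay in expected time $O(|\Sigma|^2n^{2.96})$, without error (Section 3). The same computation decides $(k_1,k_2)$-detectability (Section 4).
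2. For fixed $K$ and $\Sigma$, we give a deterministic algorithm running in essentially matrix multiplication time. Its exponent is optimal unless triangles can be detected polynomially faster than matrices can be multiplied (Section 5).

We know of no earlier subcubic bound for general FSAs, even for $K=0$. Section 2 fixes notation and Section 6 concludes.

## 2 Preliminaries

An FSA is a tuple $\mathcal S=(X,T,X_0,\to,\Sigma,\ell)$. It has states $X$, events $T$, initial states $X_0$, transitions ${\to}\subset X\times T\times X$, a nonempty output alphabet $\Sigma$, and a labeling $\ell:T\to\Sigma\cup\{\epsilon\}$. Only labels matter below, so we write $p\xrightarrow{a}p'$ if some transition from $p$ to $p'$ has label $a$. Let $n=|X|$, and let $m\le(|\Sigma|+1)n^2$ be the number of such triples. We exclude the trivial case $m=0$. Our bounds omit the linear time needed to read the input and list these triples.

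The sets of finite and infinite label sequences generated from $X_0$ are $\mathcal L^*(\mathcal S)$ and $\mathcal L^\omega(\mathcal S)$. A state is *live* if it can generate an infinite label sequence. The live states are found in linear time from the strongly connected components of $\mathcal S$. For $\sigma_1,\sigma_2\in\Sigma^*$, let $\mathcal M(\sigma_1,\sigma_2)$ be the set of states that are reached from $X_0$ by a possibly empty run labeled $\sigma_1$ and that can generate $\sigma_2$.

We use a word RAM with words of logarithmic length, and $\tilde O$ hides polylogarithmic factors. We put $\min\emptyset=\infty$ and $\sup\emptyset=-\infty$.

Fix $\mu\in(2,3)$ such that two Boolean $t\times t$ matrices can be multiplied deterministically in time $O(t^\mu)$, and put
$$\gamma=3-\mu,\qquad \theta=\frac{\gamma^2}{8+2\gamma}.$$
By [5] we may take $\mu=2.376$, which gives $\theta>0.042$.

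## 3 Subcubic-time verification algorithms

Throughout, $\diamond$ stands for either $\omega$ or $*$.

**Definition 1** ([13, 17])**.** An FSA $\mathcal S$ is *$\diamond$-$(k_1,k_2)$-detectable* if $|\mathcal M(\sigma_1,\sigma_2)|=1$ whenever $\sigma_1\sigma_2$ is a prefix of a member of $\mathcal L^\diamond(\mathcal S)$, $|\sigma_1|\ge k_1$ and $|\sigma_2|\ge k_2$. It is *$\diamond$-$K$-delayed strongly detectable* if it is $\diamond$-$(k,K)$-detectable for some $k\in\mathbb N$.

Let $K_\diamond$ be the least such $K$, or $\infty$ if there is none. The property holds exactly for $K\ge K_\diamond$.

We use the interleaved product of [4], extended to unobservable transitions. The *pair graph* $H$ has vertices $(p,q,a)\in X\times X\times(\Sigma\cup\{\epsilon\})$. For every $p\xrightarrow{a}p'$ and every $q\in X$, it has the edges
$$(p,q,\epsilon)\to(p',q,a),\qquad (q,p,a)\to(q,p',\epsilon).\tag{1}$$
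We abbreviate $(p,q,\epsilon)$ to $(p,q)$ and call the other vertices *observable*. The *length* of a walk is its number of visits to observable vertices. Thus a walk of length $j$ from $(p,q)$ to $(p',q')$ exists if and only if some word of length $j$ labels both a run from $p$ to $p'$ and a run from $q$ to $q'$.

Define three tables:

- $g(p,q)$ is the supremum of the lengths of walks from $X_0\times X_0$ to $(p,q)$;
- $f_*(p,q)$ is the supremum of the lengths of walks from $(p,q)$ to $X\times X$;
- $f_\omega(p,q)$ is the supremum of the lengths of walks from $(p,q)$ to pairs whose first state is live.

The following restates the characterizations of [17] in terms of these tables.

**Proposition 1.** *An FSA is not $\diamond$-$(k_1,k_2)$-detectable if and only if $g(p,q)\ge k_1$ and $f_\diamond(p,q)\ge k_2$ for some $p\ne q$. Consequently,*
$$K_\diamond=\max\big\{0,\ 1+\sup\{f_\diamond(p,q): p\ne q,\ g(p,q)=\infty\}\big\}.\tag{2}$$

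*Proof.* Such a pair gives words with $|\sigma_1|\ge k_1$, $|\sigma_2|\ge k_2$ and $p,q\in\mathcal M(\sigma_1,\sigma_2)$. If $\diamond=\omega$, the run from $p$ labeled $\sigma_2$ ends in a live state, so $\sigma_1\sigma_2$ extends to a member of $\mathcal L^\omega(\mathcal S)$.

Conversely, let a prefix $\sigma_1\sigma_2$ of $\sigma\in\mathcal L^\diamond(\mathcal S)$ violate the definition. On a run generating $\sigma$, take a state $p$ reached after $\sigma_1$ and then a state $p'$ reached after $\sigma_1\sigma_2$. If $\diamond=\omega$, then $p'$ is live. The set $\mathcal M(\sigma_1,\sigma_2)$ contains $p$, so it also contains some $q\ne p$. This pair satisfies both inequalities.

Finally, if a violation exists for every $k_1$, then one of the finitely many pairs serves for all $k_1$. This gives (2). ∎

**Example 1.** For the FSA in the introduction, the pairs of distinct states with $g=\infty$ are $(u_i,v_i)$ and $(v_i,u_i)$. They have $f_\diamond=j-i$, so $K_\omega=K_*=j+1$.

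**Theorem 1.** *For every FSA, the tables $g,f_\omega,f_*$ and the least delays $K_\omega,K_*$ can be computed*

1. *deterministically in time $O(n(n+m))$;*
2. *by an always-correct randomized algorithm in expected time $\tilde O(|\Sigma|^2n^{3-\theta})$, and in particular in expected time $O(|\Sigma|^2n^{2.96})$.*

The graph $H$ can have $\Theta(n^3)$ edges, so part 2 cannot afford to list them. It uses the fact that they form many copies of one matrix.

### 3.1 Graphs built from one matrix

Let $A$ be a nonzero symmetric Boolean $\nu\times\nu$ matrix, and write $[\nu]=\{1,\dots,\nu\}$. A *block* on a vertex set $V$ consists of sets $I,J\subset[\nu]$ and maps $\lambda:I\to V$, $\rho:J\to V$. It represents the edges $\lambda(i)\to\rho(j)$ with $A_{ij}=1$. We call $i\in I$ an *out-port* of $\lambda(i)$, and $j\in J$ an *in-port* of $\rho(j)$.

An *$A$-graph* is a vertex set with a list of blocks. Its *size* is the number of vertices plus the number of ports. A single edge can be represented by a block with two ports. Given a linear order on $V$, an edge is *forward* if its tail precedes its head, and *backward* if its head precedes its tail.

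**Lemma 1.** *Each of the following operations turns an $A$-graph of size $N$ into one of size $\tilde O(N)$, in time $\tilde O(N)$: reversing all edges; contracting the parts of a partition; keeping only the edges inside the parts of a partition; keeping only the forward edges.*

*Proof.* For reversal, exchange $(I,\lambda)$ and $(J,\rho)$ and use the symmetry of $A$. For contraction, compose $\lambda$ and $\rho$ with the quotient map. For the third operation, split each block by parts.

For the fourth, halve the order recursively. Every forward edge leads from the first half to the second half of exactly one interval. For each interval, restrict each block to its out-ports in the first half and its in-ports in the second half, omitting empty restrictions. Each port is used $O(\log N)$ times. ∎

We use the parameters
$$z_0=\nu^{1-\gamma/2},\qquad z=\nu^{1-\theta},\qquad \beta=\nu^{2\theta/\gamma},\qquad s=\beta z .$$
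Rounding them to integers affects only constants. They satisfy $\sqrt\nu\le z_0\le z$, $\nu/z\le\beta\le\nu$, and
$$\nu^\mu=\nu z_0^2,\qquad \nu^2\beta^{\mu-2}=sz,\qquad \beta^2z_0=z.\tag{3}$$
All values below are integers of logarithmic bit length, or $\infty$.

The next lemma uses sorted buckets, a standard device for vertex-weighted path problems (cf. [3]). A *query* consists of $I,J\subset[\nu]$ and values $y(i)$ for $i\in I$. Its size is $|I|+|J|$. It asks for $\min\{y(i):i\in I,\ A_{ij}=1\}$ for each $j\in J$.

**Lemma 2.** *A batch of queries of total size $S$ can be answered* (a) *in time $\tilde O(\nu^\mu+Sz_0)$, and also* (b) *in time $\tilde O((s+S)z)$.*

*Proof.* Take $(r,w)=(\nu,z_0)$ for (a) and $(r,w)=(\beta,z)$ for (b). Answer each query with $|I|\le w$ directly. In every other query, sort $I$ by $y$ and cut it into $\lceil |I|/w\rceil$ consecutive buckets of size at most $w$. This gives $O(S/w)$ buckets in total.

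Multiply their indicator vectors by $A$, taking $r$ vectors at a time. Each such product costs $O(\nu^2r^{\mu-2})$. For $j\in J$, find the first bucket containing an $i$ with $A_{ij}=1$, and scan that bucket. This costs $O(\nu/w+w)=O(w)$. The total is
$$\tilde O\big(Sw+(1+S/(wr))\,\nu^2r^{\mu-2}\big),$$
and (3) gives both bounds. ∎

The next lemma is a version with thresholds of the grouping step in [7].

**Lemma 3.** *Let sets $J_1,J_2,\ldots\subset[\nu]$ of total size $O(s)$ be given, with values $h_l(j)$ for $j\in J_l$. After $\tilde O(sz)$ preprocessing, for any $l,i,y$, the set*
$$\{j\in J_l: A_{ij}=1,\ h_l(j)>y\}$$
*can be listed in time $O(z+\beta t)$, where $t$ is its cardinality.*

*Proof.* Sets with at most $z$ elements are scanned directly. Sort each other set by decreasing $h_l$, and store the indicator vectors of its prefixes of lengths $z,2z,\dots$. There are $O(\beta)$ stored prefixes.

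Cut $[\nu]$ into $O(\nu/\beta)$ groups of size at most $\beta$. For one group, a product of a $\nu\times\beta$ matrix and a $\beta\times O(\beta)$ matrix tells, for every $i$ and every prefix, whether the group contains an element $j$ of the prefix with $A_{ij}=1$. Over all groups this costs $O((\nu/\beta)^2\beta^\mu)=O(sz)$.

The set $\{j\in J_l:h_l(j)>y\}$ is a stored or empty prefix followed by fewer than $z$ elements. Scan the latter directly. For the prefix, read its $O(\nu/\beta)=O(z)$ flags and scan the flagged groups. Each flagged group contains an output. ∎

### 3.2 Computing optimal paths along a topological order

We extend Jin's method [7] from reachability in layered graphs to weighted paths in acyclic $A$-graphs. As in [7], backward searches from random vertices are done in advance. Here these vertices supply a threshold for every vertex, and a sampling argument in the style of [8] shows that few edges beat the thresholds.

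**Theorem 2.** *Let an acyclic $A$-graph of size $N$ be given with a topological order, finite weights $c(v)$ and initial values $d_0(v)$. The solution of*
$$d(v)=\min\Big\{d_0(v),\ c(v)+\min_{u\to v}d(u)\Big\}\tag{4}$$
*can be computed without error in expected time $\tilde O((N+\nu z)z)$.*

*Proof.* Replace each vertex $v$ by a path consisting of one new vertex for each in-port of $v$, then $v$, then one new vertex for each out-port. Move these ports to the new vertices, and give the new vertices $c=0$ and $d_0=\infty$. The values $d(v)$ are unchanged and the size remains $O(N)$. Every vertex now has at most three ports, counting the path edges, so adjacency can be tested in constant time.

Cut the order into *segments* of exactly $s$ vertices, padding with isolated vertices. Since $s\le\nu z$, we may assume $N\ge s$.

Recurrence (4) can be solved on an interval by *halving*. First solve a prefix $P$. Then update the initial values of the remainder $Q$ along the edges from $P$ to $Q$. Finally solve $Q$. Restricting the blocks to $P$ and $Q$ turns the update into a batch of queries of size at most $3(|P|+|Q|)$.

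*Step 1: pivots.* In each segment, draw $\beta^2$ *pivots* uniformly and independently. For a pivot $x$ and a vertex $u$ of its segment, let $\delta(u,x)$ be the least weight of a path from $u$ to $x$, not counting the weight of $u$. In particular $\delta(x,x)=0$. Such paths stay inside the segment.

The function $u\mapsto c(u)+\delta(u,x)$ solves (4) on the reversed segment, with initial value $c(x)$ at $x$ and $\infty$ elsewhere. Solve all these instances simultaneously by halving. Their recursion trees are identical, so corresponding updates form one batch. Solve intervals of length at most $z_0$ directly, at cost $O(z_0)$ per vertex and instance.

There are $O(s/z_0)$ batches, of total size $\tilde O(\beta^2N)$. By Lemma 2(a) and (3), this step costs
$$\tilde O\big((s/z_0)\nu^\mu+\beta^2Nz_0\big)=\tilde O(\nu z\cdot\beta z_0+Nz)=\tilde O((N+\nu z)z).$$

*Step 2: edges between segments.* Solve the original instance by halving at segment boundaries. By Lemma 2(b), the updates cost $\tilde O(Nz)$ in total. When the recursion reaches a single segment, the following value is known for each of its vertices:
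$$b(v)=\min\Big\{d_0(v),\ c(v)+\min\{d(u):u\to v,\ u\text{ in an earlier segment}\}\Big\}.$$

*Step 3: edges inside a segment.* For every pivot $x$, compute its exact value
$$d(x)=\min_u\,\big(b(u)+\delta(u,x)\big),$$
where $u$ ranges over the segment. For every $v$ in the segment, compute
$$h(v)=\min\{d(x):x\text{ is a pivot of the segment},\ x\to v\},$$
and put $y(v)=\min\{b(v),c(v)+h(v)\}$. All this costs $O(\beta^2s)=O(sz)$.

Apply Lemma 3 with one set for each block, namely its in-ports in the segment, and with the values $h(\rho(j))$. Now visit the vertices $u$ of the segment in order. At $u$, list the edges $u\to v$ inside the segment with $h(v)>y(u)$. For each of them, replace $y(v)$ by $\min\{y(v),c(v)+y(u)\}$.

We claim that $y(v)=d(v)$ when $v$ is visited. By induction this holds for the earlier vertices. Every number assigned to $y(v)$ is then a candidate in (4). An unlisted edge $u\to v$ inside the segment has $d(u)\ge h(v)$, so it cannot improve the candidate $c(v)+h(v)$. This proves the claim for every choice of pivots.

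It remains to count the listed edges. Fix $v$, and order its in-neighbors in the segment by increasing $d$, breaking ties in a fixed way. This order does not depend on the pivots. The edge from the $j$th in-neighbor is listed only if none of the first $j$ is a pivot. Hence the expected number of listed edges into $v$ is at most
$$\sum_{j=1}^{s}(1-j/s)^{\beta^2}\le\sum_{j\ge1}e^{-j\beta^2/s}\le s/\beta^2=z/\beta .$$
By Lemma 3, the segment takes expected time $\tilde O(sz)$. Summing over the segments completes the proof. ∎

### 3.3 Computing strongly connected components

Theorem 2 requires a topological order. We obtain one by repeatedly improving an arbitrary order, using Theorem 2 on the edges that are already forward. Each improvement is a directed low-diameter decomposition. The light and heavy vertices and the geometric radii come from Bernstein, Nanongkai and Wulff-Nilsen [2] and the parallel version of their decomposition [1]. For a related use of repeated decompositions, see [6].

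**Lemma 4.** *Let an $A$-graph $G$ of size at most $N$ be given with a linear order. In expected time $\tilde O((N+\nu z)z)$ one can compute an ordered partition of its vertices with the following properties.*

1. *Each part lies in one strongly connected component.*
2. *No forward edge leads to an earlier part.*
3. *Each backward edge leads to an earlier part with probability at most $1/2$.*

*Proof.* Number the vertices in the given order. Give forward edges cost $0$ and backward edges cost $1$, and ignore loops. We may assume $N\ge2$. Put
$$D=\lceil\log_{4/3}N\rceil,\qquad \eta=\frac1{12D},\qquad R=\lceil\eta^{-1}\ln(N/\eta)\rceil .$$

Start with one *active* part containing all vertices. In each of $D$ rounds, treat every active part $U$ as follows, measuring distances by cost inside $G[U]$.

1. Draw $\lceil8\ln(8ND)\rceil$ uniform independent samples from $U$. Call $x\in U$ *out-light* if at most half of the samples $v$ satisfy $\operatorname{dist}(x,v)\le R$. Define *in-light* in the same way with $\operatorname{dist}(v,x)$.
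2. For each $x\in U$, independently draw $Z_x\ge0$ with $\Pr[Z_x\ge j]=(1-\eta)^j$, and put $r_x=\min\{Z_x,R\}$. Let $i^+(v)$ be the least out-light $x$ with $\operatorname{dist}(x,v)\le r_x$. Let $i^-(v)$ be the least in-light $x$ with $\operatorname{dist}(v,x)\le r_x$. Either value is $\infty$ if no such $x$ exists.
3. Replace $U$ by the classes of equal $(i^+,i^-)$. Arrange them by decreasing $i^+$, and break ties by increasing $i^-$. The class $(\infty,\infty)$ is *finished*, and the other classes are active.

After the last round, split the active parts into singletons in the original order.

*Property 1.* A vertex in a finished class is neither out-light nor in-light, because its distance to itself is $0$. So for any $u,v$ in the class, $u$ reaches more than half of the samples, and more than half of the samples reach $v$. Hence $u$ reaches $v$.

*Property 2.* A round sends an edge $u\to v$ inside $U$ to an earlier class only if
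$$i^+(v)>i^+(u)\quad\text{or}\quad i^-(u)>i^-(v).\tag{5}$$
Neither inequality can hold for an edge of cost $0$. The final splitting also respects forward edges.

*Property 3.* Fix the previous rounds and the current samples, and first use the radii $Z_x$ without truncation. The first inequality of (5) requires $i^+(u)$ to be some vertex $x$. Conditioning on $i^+(u)=x$ constrains $Z_x$ only by $Z_x\ge\operatorname{dist}(x,u)$. With conditional probability $1-\eta$ we then have $Z_x\ge\operatorname{dist}(x,u)+1$, and so $i^+(v)\le x$.

Thus the first inequality has probability at most $\eta$, and by symmetry so has the second. Truncation changes some radius with probability at most $Ne^{-\eta R}\le\eta$. Over all rounds, (5) therefore occurs with probability at most $3\eta D=1/4$.

By Hoeffding's inequality, a vertex whose out-ball of radius $R$ has more than $\frac34|U|$ vertices is declared out-light with probability at most $1/(8ND)$. The same holds for in-balls. With probability at least $3/4$, no such declaration occurs in any round. In that event each active class has at most $\frac34|U|$ vertices, since it lies in the corresponding ball of a light vertex. After $D$ rounds all active parts are singletons, and the final splitting changes nothing. The two failure probabilities add up to at most $1/2$.

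*Running time.* A round reduces to $O(\log N)$ tasks of the following form, in $G$ or in its reverse with the reversed order. Given sources $x$ with radii $r_x\le R$, find for every $v$ the least source $x$ in its part with $\operatorname{dist}(x,v)\le r_x$. For step 1, the $j$th task uses the $j$th sample of each part, with radius $R$.

To solve a task, discard the edges between parts and take layers $0,\dots,R$, each a copy of the vertex set. Put the forward edges inside each layer, and put a copy of every remaining edge from each layer to the next. By Lemma 1 this is an $A$-graph of size $\tilde O(N)$. Ordering by layer and then by number is a topological order.

Set all weights to $0$. Give the copy of each source $x$ in layer $R-r_x$ the initial value $x$, and give all other vertices the initial value $\infty$. That copy of $x$ reaches a copy of $v$ exactly when $\operatorname{dist}(x,v)\le r_x$. So the answer for $v$ is the minimum of $d$ over its copies, and Theorem 2 gives the time bound. ∎

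**Theorem 3.** *The strongly connected components of an $A$-graph of size $N$ can be computed in topological order, without error, in expected time $\tilde O((N+\nu z)z)$.*

*Proof.* Start with any order. Apply Lemma 4, contract the parts, and repeat with their order until no backward edge remains. Contraction does not increase the size. To test for a backward edge, extract the backward edges by Lemma 1 and apply Lemma 2(b) with all values zero.

At termination, each class lies in one component and all edges between classes are forward. So the classes are the components, in topological order.

By Lemma 4, a given edge is backward after $j$ repetitions with probability at most $2^{-j}$. There are at most $N^2$ edges, so the expected number of repetitions is $O(\log N)$. The expected cost of each repetition obeys the bound of Lemma 4 whatever happened before it. ∎

### 3.4 Verifying $\omega$- and $*$-$K$-delayed strong detectability

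*Proof of Theorem 1.* Let $B$ be one more than the number of vertices of $H$. Give each strongly connected component $C$ of $H$ a weight:

- $w(C)=0$ if $C$ has no observable vertex;
- $w(C)=1$ if $C$ is a single observable vertex;
- $w(C)=B$ otherwise.

Observable vertices have no loops, so the components of weight $B$ are exactly those containing a closed walk of positive length.

In the acyclic graph of components, consider the paths that start in a component meeting $X_0\times X_0$ and end in the component of $(p,q)$. If their largest weight is at least $B$, then $g(p,q)=\infty$. Otherwise $g(p,q)$ equals this largest weight, or $-\infty$ if there is no such path.

These largest weights are the negatives of the solution of (4) with $c=-w$, where $d_0=-w$ on the starting components and $d_0=\infty$ elsewhere. The tables $f_\omega$ and $f_*$ are obtained in the same way from the reversed graph. Formula (2) then gives the least delays.

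For part 1, omit the observable vertices that have no incoming edge. They lie on no walk between pairs. The remaining graph has $O(n(n+m))$ vertices and edges. Its components, and then the solution of (4), are computed in linear time.

For part 2, first suppose $|\Sigma|>n^\theta$. Then part 1 takes time $O(|\Sigma|n^3)=O(|\Sigma|^2n^{3-\theta})$.

Now suppose $|\Sigma|\le n^\theta$. Index $A$ by $(\Sigma\cup\{\epsilon\})\times X\times\{0,1\}$, so that $\nu=2(|\Sigma|+1)n$. For each $p\xrightarrow{a}p'$, put a one at position $((a,p,0),(a,p',1))$ and at its mirror image. For each $q\in X$, take two blocks:
$$\lambda(a,p,0)=(p,q,\epsilon),\qquad \rho(a,p',1)=(p',q,a),$$
$$\lambda(a,p,0)=(q,p,a),\qquad \rho(a,p',1)=(q,p',\epsilon).$$
They represent exactly the edges (1), so $H$ is an $A$-graph of size $O(n\nu)$.

Compute its components by Theorem 3. Contract them and discard loops by Lemma 1. Then apply Theorem 2 three times. Since $|\Sigma|\le n^\theta$, we have $z=O(n)$. The expected time is therefore $\tilde O(n\nu z)=\tilde O(|\Sigma|^2n^{3-\theta})$. ∎

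## 4 Application to $(k_1,k_2)$-detectability and $(k_1,k_2)$-D-detectability

Given $X_{\rm spec}\subset X\times X$, an FSA is *$*$-$(k_1,k_2)$-D-detectable* [17] if $\mathcal M(\sigma_1,\sigma_2)\times\mathcal M(\sigma_1,\sigma_2)$ avoids $X_{\rm spec}$ whenever $|\sigma_1|\ge k_1$ and $|\sigma_2|\ge k_2$.

**Corollary 1.** *Both time bounds of Theorem 1 hold for verifying $\omega$-$(k_1,k_2)$-detectability, $*$-$(k_1,k_2)$-detectability and $*$-$(k_1,k_2)$-D-detectability, independently of $k_1$ and $k_2$.*

*Proof.* By Proposition 1, the first two properties are decided by one pass over the tables. By the definition of the tables, the third fails exactly when some $(p,q)\in X_{\rm spec}$ has $g(p,q)\ge k_1$ and $f_*(p,q)\ge k_2$. ∎

## 5 Verification in matrix multiplication time for small delays

For small $K$, detectability forces the cyclic part of an FSA to be sparse. The rest is acyclic and can be handled by divide and conquer in the style of Valiant [15].

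### 5.1 The algorithm

**Theorem 4.** *For every FSA and every $K$, $\diamond$-$K$-delayed strong detectability can be verified deterministically in time*
$$\tilde O\big((K+1)|\Sigma|n^\mu+|\Sigma|^{K+1}n^2\big).$$
*For fixed $K$ and $\Sigma$ this is $\tilde O(n^\mu)$.*

*Proof. Step 1: normalization.* Delete the unreachable states. Let $E$ be the reflexive and transitive closure of the unobservable transitions. Replace the transition matrix $M_a$ of each $a\in\Sigma$ by $EM_aE$, close $X_0$ under $E$, and delete the unobservable transitions. This takes time $\tilde O(|\Sigma|n^\mu)$ and preserves $\mathcal L^*$, $\mathcal L^\omega$ and every $\mathcal M(\sigma_1,\sigma_2)$. From now on, all notation refers to the new FSA.

Let $X_1$ be the set of states not reachable from a cycle. Let $X_2$ be the set of live states outside $X_1$, and let $X_3$ be the rest. No transition goes from $X_i$ to $X_j$ with $j<i$, and all cycles lie in $X_2$. List $X_1$ in topological order, then $X_2$, then $X_3$ in topological order. Every transition not inside $X_2$ is forward.

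*Step 2: a degree test.* Suppose some $p\in X_2$ has more than $|\Sigma|^K$ successors in $X_2$ under one label. For each of them, choose an infinite label sequence that it generates. Two successors $q\ne q'$ receive sequences with the same first $K$ labels, so $f_*(q,q')\ge f_\omega(q,q')\ge K$. Also $g(q,q')=\infty$, because $p$ is reachable from a reachable cycle. By Proposition 1 we may reject.

Otherwise there are at most $|\Sigma|^{K+1}n$ transitions inside $X_2$. They give rise to $O(|\Sigma|^{K+1}n^2)$ edges of $H$.

*Step 3: reachability in $H$.* We show how to close any set of marked vertices under the edges of $H$. Call $X_2$ and each single state outside $X_2$ a *unit*. For intervals $P,Q$ that are unions of units, the *rectangle* $P\times Q$ consists of the vertices $(p,q,a)$ with $p\in P$ and $q\in Q$.

To close the marks inside a rectangle, split $P$ between units into an earlier interval $P'$ and a later interval $P''$. Close $P'\times Q$, propagate the marks to $P''\times Q$, and close $P''\times Q$. This is correct because no edge leads back. An edge changes at most one of the two states, so the propagation is one Boolean matrix product per label. The same applies to splitting $Q$.

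First split into the nine rectangles $X_i\times X_j$, at cost $O(|\Sigma|n^\mu)$. Then, in rounds $t=0,1,\dots$, halve every side that is not a unit. The sides halved in round $t$ have length $O(n/2^t)$. There are $O(4^t)$ rectangles without a side $X_2$ and $O(2^t)$ rectangles with one. So the products of this round decompose into $O(4^t)$ square products of dimension $O(n/2^t)$ per label. Since $\mu>2$, all rounds together cost $O(|\Sigma|n^\mu)$.

When both sides are units, use graph search. All edges inside these rectangles come from transitions inside $X_2$. By Step 2, these searches cost $O(|\Sigma|^{K+1}n^2)$ in total.

*Step 4: the decision.* Compute the vertices reachable from $X_0\times X_0$ by Step 3. Every cycle of $H$ has positive length and lies in $X_2\times X_2$. Find the reachable vertices on cycles from the components of this sparse rectangle. A second use of Step 3, starting from them, gives the pairs with $g=\infty$.

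Let $F_0$ be the Boolean matrix of all pairs if $\diamond=*$, and of the pairs with live first state if $\diamond=\omega$. Compute
$$F_{j+1}=\bigvee_{a\in\Sigma}M_aF_jM_a^{\mathsf T},\qquad 0\le j<K.$$
Predecessors of live states are live, so $F_K$ marks exactly the pairs with $f_\diamond\ge K$. Proposition 1 gives the answer. ∎

### 5.2 Lower bounds

Part 1 of the next proposition adapts the triangle gadget of Potechin and Shallit [11].

**Proposition 2.** *The following reductions hold for both $\diamond=\omega$ and $\diamond=*$.*

1. *From an $n$-vertex undirected graph one can build, in time $O(n^2)$, an FSA with $O(n)$ states and two labels such that, for each $K$, the FSA is $\diamond$-$K$-delayed strongly detectable if and only if the graph has no triangle.*
2. *Let $n\ge2$ and $L=\lceil\log_2n\rceil$. From an $n$-state nondeterministic automaton over $\{0,1\}$ and a word $w$ of length $n$ one can build, in time $O(n^2)$, an FSA with $O(nL)$ states and three labels that is $\diamond$-$L$-delayed strongly detectable if and only if $w$ is rejected.*

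*Proof.* Both FSAs have two states $e_1,e_2$ whose only outgoing transitions are loops labeled $\#$, and every transition labeled $\#$ enters one of them. If some word reaches both, detectability fails for every delay. Otherwise $|\mathcal M(\sigma_1,\sigma_2)|\le1$ whenever $\sigma_1$ contains $\#$.

*Part 1.* Take paths $p_1\to\dots\to p_n$, $q_1\to\dots\to q_n$ and $r_0\to\dots\to r_{n+2}$, with $p_1$ and $r_0$ initial. Add states $u_i,v_i$ for $i\in[n]$. For each ordered pair $(i,j)$ of adjacent vertices, add $p_i\to u_j$, $u_i\to v_j$ and $v_i\to q_j$. Label all these transitions $a$. Finally add $q_n\xrightarrow{\#}e_1$ and $r_{n+2}\xrightarrow{\#}e_2$.

A run from $p_1$ to $q_n$ that leaves the first path at $p_i$ and enters the second at $q_j$ has length $n+2+i-j$. So some word reaches both $e_1$ and $e_2$ exactly when the graph has a triangle. Every sufficiently long generated word contains $\#$, which proves the claim.

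*Part 2.* Give the states distinct names in $\{0,1\}^L$. Replace each state $q$ by a path $q^0\to\dots\to q^L$ spelling its name, and each transition $p\xrightarrow{a}q$ by $p^L\xrightarrow{a}q^0$. For the initial state $q$, make $q^L$ initial. For each accepting $q$, add $q^L\xrightarrow{\#}e_1$. Add a separate chain of $n(L+1)+1$ states spelling $w_1\{0,1\}^L\cdots w_n\{0,1\}^L$. Its first state is initial, and its last state leads to $e_2$ with label $\#$.

Some word reaches both $e_1$ and $e_2$ exactly when $w$ is accepted. It remains to consider $\sigma_1$ without $\#$, with $|\sigma_1|>n(L+1)$ and $|\sigma_2|\ge L$. Every state of $\mathcal M(\sigma_1,\sigma_2)$ has the form $q^j$, where $j$ is determined by $|\sigma_1|$. The name of $q$ consists of the last $j$ labels of $\sigma_1$ and the first $L-j$ labels of $\sigma_2$. So this set has at most one element. ∎

**Remark 1.** By part 1, an $O(n^c)$ algorithm with $c\ge2$ for any one fixed delay and two labels would detect triangles in time $O(n^c)$. By part 2, extending the bound $\tilde O(n^\mu)$ to all delays would give the same bound for the acceptance of length-$n$ words. The bound obtained for that problem in [7] is about $n^{2.8}$.

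## 6 Concluding remarks

For a fixed output alphabet, the least delay that makes an FSA strongly detectable can be computed in expected time $O(n^{2.96})$, and any fixed delay can be verified deterministically in time $O(n^{2.38})$. With the bound $9/4$ on the matrix multiplication exponent announced in [10], the same proofs give the exponents $2.941$ and $2.251$. We leave open whether arbitrary delays can be verified deterministically in subcubic time, and what the optimal exponent for arbitrary delays is.

## References

1. V. Ashvinkumar, A. Bernstein, N. Cao, C. Grunau, B. Haeupler, Y. Jiang, D. Nanongkai, H.-H. Su. Parallel, distributed, and quantum exact single-source shortest paths with negative edge weights. ESA 2024. arXiv:2303.00811.
2. A. Bernstein, D. Nanongkai, C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. FOCS 2022.
3. T. M. Chan. More algorithms for all-pairs shortest paths in weighted graphs. *SIAM J. Comput.* 39, 2010.
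4. D. Chistikov, N. Rino. Intersecting dense automata. arXiv:2605.20421, 2026.
5. D. Coppersmith, S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.* 9, 1990.
6. B. Haeupler, Y. Jiang, T. Saranurak. Reducing shortcut and hopset constructions to shallow graphs. arXiv:2508.20302, 2025.
7. C. Jin. A note on NFA acceptance. arXiv:2612.28350, 2026.
8. D. R. Karger, P. N. Klein, R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM* 42, 1995.
9. T. Masopust. Complexity of deciding detectability in discrete event systems. *Automatica* 93, 2018.
10. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
11. A. Potechin, J. Shallit. Lengths of words accepted by nondeterministic finite automata. *Inform. Process. Lett.* 162, 2020.
12. S. Shu, F. Lin. Generalized detectability for discrete event systems. *Systems Control Lett.* 60, 2011.
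13. S. Shu, F. Lin. Delayed detectability of discrete event systems. *IEEE Trans. Automat. Control* 58, 2013.
14. S. Shu, F. Lin, H. Ying. Detectability of discrete event systems. *IEEE Trans. Automat. Control* 52, 2007.
15. L. G. Valiant. General context-free recognition in less than cubic time. *J. Comput. System Sci.* 10, 1975.
16. K. Zhang. Polynomial-time verification and enforcement of delayed strong detectability for discrete-event systems. *IEEE Trans. Automat. Control* 68, 2023.
17. K. Zhang, A. Giua. Revisiting delayed strong detectability of discrete-event systems. arXiv:1910.13768, 2019.
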